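# Breaking the Curse of Multiagents Requires State Abstraction: RL in Markov Games with Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which function classes allow equilibria to be learned in Markov games with many players and many states. The model is Bellman completeness against frozen opponents: at every joint action, rewards and value backups belong to a known class $\mathcal F$ of functions of the state. The dependence on the joint action is arbitrary, as it is in tabular games. For **every** class $\mathcal F$, we show that Markov coarse correlated equilibria (CCE) can be learned online from polynomially many episodes **if and only if** $\mathcal F$ is approximately a state abstraction of polynomial size. The same holds for correlated equilibria (CE).

The proof shows that a class without a small abstraction contains a large shallow decision tree or a large star. We turn trees into hard one-step games, and stars into hard exploration problems. For $m$ players, $d$-dimensional linear features, parameter norm $W$ and constant horizon, we also show that the sample complexity at accuracy $\epsilon$ is $\exp(\widetilde\Theta(\min\{m,d,W^2/\epsilon^2\}))$. The matching algorithm is polynomial in $m$ and $d$ for every fixed norm, horizon and accuracy.

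## 1 Introduction

Multi-agent reinforcement learning (MARL) faces two sources of exponential size, and each can be handled separately. A large state space is handled by function approximation, provided that the function class is closed under Bellman backups and is not too complex (Jin et al., 2020; Wang et al., 2020). A large joint action space is handled by no-regret learning. In tabular games, this finds a CCE or CE with no assumption on how the players interact (Jin et al., 2021; Song et al., 2022; Daskalakis et al., 2023).

Cui, Zhang and Du (2023) asked whether both can be handled at once. They gave each player its own linear class and obtained polynomial sample complexity, as did Wang et al. (2023). These results require more than the single-agent assumption. A player's class must remain complete after averaging over state-dependent policies of its opponents. In Cui et al., these are the policies $\Pi^{\mathrm{estimate}}$ that the algorithm happens to generate. If the condition is imposed on all Markov policies, the game becomes essentially tabular (Wang et al., 2023, Appendix D).

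Among the examples of Cui et al., the only one that combines interacting players with a large state space is state abstraction, in which similar states are merged. They left general function approximation as an open problem. We therefore keep just the single-agent assumption and ask:

> *For which function classes can the curse of multiagents be broken in a large state space?*

The answer is that state abstractions are the only ones.

### 1.1 Main Contributions and Technical Novelties

**1. A characterization for all function classes.** Theorem 1 shows that polynomial learnability is equivalent to the existence of a polynomial-size state abstraction. It assumes no linearity, convexity or bound on the eluder dimension. The lower bound applies to centralized learners with unlimited computation and two actions per player. It rests on three ideas.

- **Trees or stars.** A class that distinguishes many states either identifies many of them through short sequences of tests, or contains approximate indicators of many single states.
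- **Veto committees.** We build a game in which every approximate CCE walks down a given decision tree and announces the state. Assigning one player to each test lets errors multiply along the tree. Our committees make them add.
- **A counter hidden in the dynamics.** Indicators give no large shallow trees. From them we instead build a game whose Markov equilibria all contain the last of a long sequence of passwords. The learner can discover these only in order.

**2. The exponent for linear function approximation.** Theorem 2 gives upper and lower bounds whose exponents match up to logarithmic and horizon factors. The lower bound also shows that the condition on $\Pi^{\mathrm{estimate}}$ cannot be weakened to state-independent policies, even with two features per player. Table 1 compares the results.

| Result | Class | Completeness required against | Episodes |
|---|---|---|---|
| Cui et al. (2023) | linear | the algorithm's policies | $\widetilde O(m^4H^{10}d^4\epsilon^{-4})$ |
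| Wang et al. (2023) | linear | linear argmax policies | $\widetilde O(m^2H^6d^4A^5\epsilon^{-2})$ |
| Dai et al. (2024) | linear | the algorithm's policies | $\widetilde O(m^4H^6d^5\epsilon^{-2}\log S)$ |
| **Theorem 1** | **any** | fixed joint actions | polynomial **iff** a small abstraction exists |
| **Theorem 2** | linear | fixed joint actions | $\exp(\widetilde\Theta(\min\{m,d,W^2\epsilon^{-2}\}))$ for constant $H$ |

*Table 1: Online learning of Markov CCE with horizon $H$, $S$ states and $A$ actions per player.*

### 1.2 Related Work

**Markov games with function approximation.** The independent linear model has been refined by Dai et al. (2024) and Fan et al. (2024), and extended to robust games by Gai and Shi (2026). These works keep completeness against state-dependent policies, so our lower bounds do not contradict them. Global function approximation (Xie et al., 2020) restricts the dependence on the joint action and is outside our model. Foster, Foster, Golowich and Rakhlin (2023) give general complexity measures for multi-agent learning, and sufficient conditions for avoiding the curse.

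**Lower bounds.** Foster, Golowich and Kakade (2023) prove exponential lower bounds for no-regret learning and sparse equilibria. We study Markov CCE, which are easy in the tabular case. Wu et al. (2022) show that approximate CE can evade long chains of dominance, which is the difficulty our committees overcome.

**Techniques.** Extracting a separating tree from a separated set is an idea of Mendelson and Vershynin (2003). Stars appear in Hanneke and Yang (2015), and Li et al. (2022) relate them to the eluder dimension. Our committees use the polynomial designs of Nisan and Wigderson (1994). Counters are familiar from lower bounds for policy iteration (Fearnley, 2010). Our algorithm takes policy replay from Cui et al. (2023). It enumerates the mistakes of an online learner in the manner of Ben-David et al. (2009).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_M=\sqrt{x^\top Mx}$.

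## 2 Preliminaries

A Markov game has a finite state space $\mathcal S$, a horizon $H$, and $m$ players with at most $A\ge2$ actions each. The first state is drawn from a fixed distribution. At step $h$, the joint action $\mathbf a$ in state $s$ gives player $i$ a random reward in $[0,1]$ with mean $R_{h,i}(s,\mathbf a)$. The next state has law $P_h(\cdot\mid s,\mathbf a)$, and we write $P_hV(s,\mathbf a)$ for the expectation of $V$ under this law. In our lower bounds, rewards are independent Bernoulli variables.

**Policies and values.** A Markov policy $\pi$ assigns a distribution $\pi_h(\cdot\mid s)$ over joint actions to every step and state. The expected total reward of player $i$ is $V_i^\pi$.

**Notions of equilibria.** A Markov policy $\pi$ is an $\epsilon$-CCE if $V_i^{\pi_i',\pi_{-i}}\le V_i^\pi+\epsilon$ for every player $i$ and every Markov policy $\pi_i'$ of that player. It is an $\epsilon$-CE if no player gains more than $\epsilon$ by replacing each recommendation $a_i$ with an action $\psi_h(s,a_i)$. Every $\epsilon$-CE is an $\epsilon$-CCE.

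**Learning protocol.** The learner controls all players and observes complete trajectories. It *learns* an equilibrium if it outputs one with probability at least $2/3$.

## 3 MARL with General Function Approximation

Let $\mathcal X$ be any set and let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty. We allow a bias and an output weight:
$$\overline{\mathcal F}=\{c_0+c_1f:\ c_0\in\mathbb R,\ |c_1|\le1,\ f\in\mathcal F\}.$$

**Definition 1.** A Markov game with states $\mathcal S\subseteq\mathcal X$ is an *$\mathcal F$-game* if, for all $h,i,\mathbf a$ and all $V:\mathcal S\to[0,1]$, the functions $R_{h,i}(\cdot,\mathbf a)$ and $P_hV(\cdot,\mathbf a)$ agree on $\mathcal S$ with members of $\overline{\mathcal F}$.

Thus a player whose opponents hold their actions fixed faces a Bellman-complete MDP, with one copy of $\overline{\mathcal F}$ for each of its own actions. The learner knows $\mathcal F$ and $\mathcal S$.

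**Example 1.** Taking $\mathcal F=[0,1]^{\mathcal X}$ gives tabular games. Taking all functions of a map $\mathcal X\to[N]$ gives exact state abstraction games.

**Example 2.** Linear functions of a feature map give games that are linear MDPs (Jin et al., 2020) for each player whenever the other actions are fixed.

**Example 3.** Indicators of points give games in which each reward and each backup is constant except at one state.

**Definition 2.** The *abstraction number* $N_\alpha(\mathcal F)$ is the least number of cells in a partition of $\mathcal X$ such that every $f\in\mathcal F$ varies by at most $\alpha$ on every cell.

Let $\mathrm{SC}(\mathcal F;m,H,\epsilon)$ be the least number of episodes that suffices to learn a Markov $\epsilon$-CCE in all $\mathcal F$-games with horizon $H$, at most $m$ players, and two actions per player.

**Theorem 1.** *Let $\mathcal F$ be any class.*

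*(a) In every $\mathcal F$-game, a Markov $\epsilon$-CE can be learned from $\mathrm{poly}(N_\alpha(\mathcal F),m,A,H,1/\epsilon)$ episodes, where $\alpha=\epsilon/(50H^2)$.*

*(b) For every integer $p\ge1$ there is a constant $C_p$, depending only on $p$, with the following property. Suppose that $D\ge1$ and*
$$\mathrm{SC}(\mathcal F;m,H,\epsilon)\le(DmH/\epsilon)^p\qquad\text{for all }m,H\text{ and }\epsilon\in(0,1).$$
*Then $N_\alpha(\mathcal F)\le(2D/\alpha)^{C_p}$ for all $\alpha\in(0,1]$.*

Part (a) is essentially contained in Cui et al. (2023), and our algorithm gives a short proof of it. Part (b) is the main result. The parameter $D$ may be any proposed measure of the complexity of $\mathcal F$, which gives the following equivalence.

**Corollary 1.** *For any sequence of classes $(\mathcal F_d)$, the following are equivalent.*

1. *Markov CCE of $\mathcal F_d$-games can be learned from $\mathrm{poly}(d,m,A,H,1/\epsilon)$ episodes.*
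2. *The same holds for Markov CE.*
3. *$N_\alpha(\mathcal F_d)\le\mathrm{poly}(d,1/\alpha)$.*

## 4 Lower Bounds for General Function Classes

### 4.1 Trees and Stars

A set $X\subseteq\mathcal X$ is *$\alpha$-separated* if any two distinct $s,s'\in X$ satisfy $|f(s)-f(s')|>\alpha$ for some $f\in\mathcal F$.

A *tree of margin $\kappa$* is a binary tree whose leaves are states. Each internal node has two children, a function $f\in\mathcal F$ and a threshold $\theta\in[0,1]$. We require $f\le\theta-\kappa$ on the leaves below its left child, and $f\ge\theta+\kappa$ on the leaves below its right child.

A *$(K,\gamma,\zeta)$-star* is a set of $K$ states together with a function $g_z\in\overline{\mathcal F}$ for each state $z$ of the set. We require $g_z(z)=\gamma$, and $0\le g_z\le\zeta$ on the other states of the set.

**Lemma 1.** *Let $X$ be $\alpha$-separated, of finite size $N\ge2$. Let $K\ge1$ be an integer, $0<\zeta\le\alpha/2$, and $n=\lceil8K\ln N\rceil$. Then $\mathcal F$ has a $(K,\alpha/4,\zeta)$-star, or a tree with depth at most $n$, margin $\zeta/(4n)$ and at least $N/2$ leaves.*

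### 4.2 Hard Games from Trees

Suppose that equilibrium play forces some of the players to announce the state. Another player can then be paid according to an arbitrary table indexed by the announcement. At each joint action this reward is constant in the state, so it belongs to $\overline{\mathcal F}$. Yet that player must learn the table entry by entry.

**Proposition 1.** *Suppose that $\mathcal F$ has a tree with $N$ leaves, depth at most $n\ge1$ and margin $\kappa\le1$. For $M=\lceil30000\,n^5/\kappa^3\rceil$,*
$$\mathrm{SC}(\mathcal F;M,1,1/M)\ge N/5 .$$
*This remains true if the learner has a generative model.*

### 4.3 Hard Games from Stars

The class in Example 3 has only $n+1$ leaves in a tree of depth $n$, so it needs a different argument. We hide each of many passwords at the end of a path that is almost impossible to traverse. Playing one password at the first step opens a shortcut to the next. Equilibrium conditions then carry the new password back to the first step. An equilibrium can use only a few paths at a time, and a counter lets it reuse the same players for many passwords.

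**Proposition 2.** *For every integer $L\ge2$ there is $k_0(L)$ with the following property. Let $H=(L+1)^2$, $\gamma\in(0,1]$, and let $k\ge\max\{k_0(L),(8/\gamma)^H\}$ be an integer. If $\mathcal F$ has a $(2k^L,\gamma,k^{-L-24})$-star, then*
$$\mathrm{SC}(\mathcal F;k^2,H,k^{-24})>k^{L-1}.$$

### 4.4 Guarantees

Lemma 1 and the two propositions give Theorem 1(b). Proposition 2 uses online access and the requirement that the output be Markov. Finite-dimensional classes have no large stars, so for them neither restriction is needed.

**Corollary 2.** *Suppose that $\mathcal F$ lies in a $d$-dimensional linear space and has an $\alpha$-separated set of size $N\ge2$. Then one-step $\mathcal F$-games with $m,1/\epsilon\le\mathrm{poly}(d,\log N,1/\alpha)$ require $N/10$ samples, even with a generative model.*

The proofs are in Appendix A.

## 5 Algorithms and Analyses for Linear Markov Games

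Call a game *$(d,W)$-linear* if there is a known map $\phi:\mathcal S\to\mathbb R^d$ with $\|\phi\|\le1$ such that every function in Definition 1 equals $\langle\phi(\cdot),\theta\rangle$ for some $\|\theta\|\le W$.

### 5.1 Algorithm

The algorithm regresses only at fixed joint actions, where completeness holds. It solves the estimated game at a small set $Z\subseteq\mathbb R^d$ of *anchors*. An approximate CE with small support can be verified from few payoff entries. A state can therefore reuse the solution of an anchor whenever the two agree on those entries, even if their other payoffs differ greatly.

**Algorithm 1 (Policy Replay with Anchors).** The inputs are $\phi,\eta,B,\lambda,\beta,K$. For $k=1,\dots,K$, set $\overline V_{H+1,i}=0$ and do the following for $h=H,\dots,1$.

1. **Fit on demand.** The first time step 2 queries a joint action $\mathbf a$, run each of $\pi^1,\dots,\pi^{k-1}$ once up to step $h$ and play $\mathbf a$ there. Let $\widehat\Sigma_{\mathbf a}=\lambda I+\sum\phi(s_h)\phi(s_h)^\top$. Let $\widehat\theta_{i,\mathbf a}$ be the ridge estimate for the targets $r_{h,i}+\overline V_{h+1,i}(s_{h+1})$. In a linear game, project it in the $\widehat\Sigma_{\mathbf a}$-norm onto $\{\|\theta\|\le B\}$.
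2. **Solve the anchors.** For each $z\in Z$, use Lemma 8 to find an $\eta$-CE $\mu_z$ of the normal-form game with payoffs $\langle z,\widehat\theta_{i,\mathbf a}\rangle$. Let $\mathcal C_z$ consist of its support and all unilateral deviations from its support.
3. **Match states.** Assign to each state $s$ an anchor $z$ such that
$$|\langle\phi(s)-z,\widehat\theta_{i,\mathbf a}\rangle|\le\eta\qquad\text{for all }i\in[m],\ \mathbf a\in\mathcal C_z.\tag{1}$$
4. **Update.** Let $b(s)=\eta+\beta\max_{\mathbf a}\|\phi(s)\|_{\widehat\Sigma_{\mathbf a}^{-1}}$, where the maximum is over the fitted actions. Set $\pi^k_h(\cdot\mid s)=\mu_z$ and
$$\overline V_{h,i}(s)=\mathrm{proj}_{[0,H+1-h]}\Big(\mathbb E_{\mathbf a\sim\mu_z}\langle z,\widehat\theta_{i,\mathbf a}\rangle+2\eta+b(s)\Big).$$

Output $\pi^k$ for a uniformly random $k\in[K]$.

We use three choices of anchors.

- **Cells.** For a state abstraction, $\phi(s)$ is the indicator vector of the cell of $s$, and $Z$ is the standard basis.
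- **Net.** $Z$ is an $(\eta/B)$-net of the unit ball.
- **Perceptron tree.** Start from $z=0$. After solving an anchor $z$, create the children $z\pm(\eta/B^2)\widehat\theta_{i,\mathbf a}$ for all $i\in[m]$ and $\mathbf a\in\mathcal C_z$, projected onto the unit ball. Stop at depth $\lceil B^2/\eta^2\rceil$.

### 5.2 Guarantees

**Theorem 2.** *Let $m,d,W\ge2$ and $\epsilon\le1/320$.*

*(a) Algorithm 1 learns a Markov $\epsilon$-CE of every $(d,W)$-linear game from*
$$\mathrm{poly}(d,W,m,A,H,1/\epsilon)\cdot\exp\Big(O\Big(\min\Big\{m,\ d,\ \frac{W^2H^4}{\epsilon^2}\Big\}\log\frac{WmAH}{\epsilon}\Big)\Big)$$
*episodes.*

*(b) Even with $H=1$, $A=2$ and a generative model, learning an $\epsilon$-CCE requires $\frac15e^{n/8}$ samples, where $n=\min\{m-1,\,d-1,\,\lfloor(W/(320\epsilon))^2\rfloor\}$.*

For fixed $W,H,\epsilon$, part (a) is polynomial in $d,m,A$, although the abstraction number can be exponential in $d$. The polynomial dependence on the remaining parameters in Corollary 1 is therefore essential.

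**Corollary 3.** *There are one-step games with known features $\phi_i(s,a_i)\in\mathbb R^2$ in which every marginal $Q$-function is exactly linear against all state-independent policies, but learning a $\frac1{320}$-CCE requires $e^{\Omega(m)}$ samples.*

The proofs are in Appendix B.

## 6 Conclusion

Under Bellman completeness at each joint action, state abstraction is both sufficient and necessary for breaking the curse of multiagents. Any fully polynomial guarantee beyond it must use structure that links different joint actions. Three questions remain open.

1. **Simulators.** With a generative model, are trees the only obstruction for infinite-dimensional classes?
2. **Horizon.** What is the correct dependence on $H$ in the exponent of Theorem 2?
3. **Interactions.** Which restrictions on the interaction between players make linear features sufficient?

## A Proofs for Section 4

### A.1 Proof of Lemma 1

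For $Y\subseteq X$ with $|Y|\ge2$, put $j=\lceil|Y|/(8K)\rceil$. For $f\in\mathcal F$, let $I_Y(f)$ be the closed interval from the $j$-th smallest to the $j$-th largest value of $f$ on $Y$, counting multiplicities. At most $2(j-1)\le|Y|/(4K)$ states of $Y$ have values outside this interval.

**Case 1: every such $Y$ has an $f$ for which $I_Y(f)$ is longer than $\zeta$.** Divide $I_Y(f)$ into $2n$ equal pieces. The interior of one piece contains the values of at most $|Y|/(2n)$ states. Discard those states, and split the rest at the midpoint of that piece.

This split has margin $\zeta/(4n)$. Each side has at least $j$ states, and hence at most $(1-\frac1{8K})|Y|$. Applying the split recursively from $X$, every branch reaches a singleton within $n$ levels. Each level discards at most $N/(2n)$ states, so at least $N/2$ leaves remain.

**Case 2: for some $Y$, every $I_Y(f)$ has length at most $\zeta$.** Call $s\in Y$ *exposed* if there is an $f_s\in\mathcal F$ for which $f_s(s)$ is at distance at least $\alpha/4$ from $I_Y(f_s)$. Two unexposed states would differ by at most $\alpha/2+\zeta\le\alpha$ under every $f$. Hence at least $|Y|-1\ge|Y|/2$ states are exposed.

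Join distinct exposed states $s,s'$ if $f_s(s')\notin I_Y(f_s)$, or if the same holds with their roles exchanged. Each $s$ creates at most $|Y|/(4K)-1$ edges, because its own value lies outside its interval. The average degree is thus at most $|Y|/(2K)-2$. By Turán's theorem, there is an independent set of size $K$.

For $s$ in this set, let $c$ be the endpoint of $I_Y(f_s)$ farther from $f_s(s)$, and put
$$g_s=\frac\alpha4\cdot\frac{f_s-c}{f_s(s)-c}\in\overline{\mathcal F}.$$
Then $g_s(s)=\alpha/4$, and $0\le g_s\le\zeta$ on the rest of the independent set. ∎

### A.2 Proof of Proposition 1

Consider a known one-step game whose state is uniform on a finite set $X$. Suppose that a known map $\mathrm{dec}$ sends its joint actions to $X$. For $z\in\{0,1\}^X$, add a player $0$ who does not affect the others and receives $\mathbf 1\{a_0=z(\mathrm{dec}(\mathbf a_{-0}))\}$.

**Lemma 2.** *Let $\epsilon\le1/20$. Suppose that, for every $z$, every $\epsilon$-CCE satisfies $\Pr(\mathrm{dec}(\mathbf a_{-0})\ne s)\le1/40$. Then learning an $\epsilon$-CCE for unknown $z$ requires $|X|/5$ samples, even with a generative model.*

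*Proof.* By deviating to $z(s)$, player $0$ earns at least $39/40$. Every $\epsilon$-CCE therefore has $\Pr(a_0=z(s))\ge38/40-\epsilon\ge0.9$. For a successful learner, the expectation of this probability is at least $0.6$.

Draw $z$ uniformly. Each sample reveals at most one coordinate of $z$, and the unseen coordinates remain uniform. After $T$ samples the expectation is thus at most $\frac12+\frac T{2|X|}$. ∎

**Construction.** Let $X$ be the set of leaves of the tree. Identify each node of depth $j\ge1$ with its path $v\in\{0,1\}^j$. The test at its parent gives a function $g_v=\pm(f-\theta)$ with $|g_v|\le1$. We choose the sign so that $g_v\ge\kappa$ on the leaves below $v$, and $g_v\le-\kappa$ on the leaves below its sibling.

Choose a prime $q\in[3n^2/\kappa,6n^2/\kappa]$. The players are the tuples in $[n]\times\{0,1\}\times\mathbb F_q^2$. Action $1$ means *veto* and action $0$ means *pass*. The committee of $v$ is
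$$C_v=\Big\{\Big(j,\ v_j,\ x,\ \sum_{u=1}^jv_ux^{u-1}\Big):x\in\mathbb F_q\Big\},$$
listed in a fixed order. The committees of distinct nodes at the same depth share at most $n$ members. They share none if the last bits of the nodes differ.

A joint action defines a walk from the root. To *try* a child, consult its committee members in order, stopping at the first veto. If nobody vetoes, move to that child. At an internal node, try the left child and, if that fails, the right child. If both fail, halt. Let $\mathrm{dec}$ be the leaf reached, or an arbitrary fixed leaf if the walk halts.

A player $i$ consulted for $v$ has mean reward $\frac12-\frac12a_ig_v(s)$. Every other committee player has mean reward $\frac12$. With player $0$ and state-independent transitions, this is an $\mathcal F$-game. Whether $i$ is consulted, and for which node, does not depend on $a_i$.

**Analysis.** Fix an $\epsilon$-CCE and a depth $j$. For a player $i$ of depth $j$, define $a_i^*(s)=1$ exactly when the path to $s$ has a node of depth $j$ and $i$ belongs to the committee of that node's sibling. Summing the CCE inequalities for these deviations over the $2q^2$ players of depth $j$ gives
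$$\mathbb E[G_j]\le4q^2\epsilon,\qquad G_j=\sum_{i\text{ consulted for some }v\text{ of depth }j}(a_i-a_i^*(s))\,g_v(s).$$

There are three cases for the position of the walk at depth $j-1$.

- **It is at an internal node on the path to $s$.** All terms of $G_j$ are nonnegative. If the walk enters the wrong child, all $q$ members of its committee passed, so $G_j\ge\kappa q$. If the walk halts, the correct child was vetoed, so $G_j\ge\kappa$.
- **It is at an internal node off that path.** At most two consulted players have $a_i=1$, and at most $n$ have $a_i^*(s)=1$. Hence $G_j\ge-(n+2)$.
- **It has ended.** Then $G_j=0$.

Let $e_j$ be the probability that the walk first leaves the correct path at depth $j$. Let $t_j$ be the probability that it halts on the correct path while trying depth $j$. Put $E_j=e_1+\dots+e_j$. The three cases give
$$\kappa qe_j+\kappa t_j\le(n+2)E_{j-1}+4q^2\epsilon.$$

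Since $n+2\le\kappa q/n$, we get $E_j\le(1+1/n)E_{j-1}+4q\epsilon/\kappa$. Hence $E_n\le8nq\epsilon/\kappa$, and substituting back gives $t_j\le12q^2\epsilon/\kappa$. Therefore
$$\Pr(\mathrm{dec}\ne s)\le20nq^2\epsilon/\kappa.$$
For $\epsilon=1/M$ this is at most $1/40$. There are $2nq^2+1\le M$ players, so Lemma 2 completes the proof. ∎

### A.3 Proof of Proposition 2

Throughout, $k$ is sufficiently large in terms of $L$. Put $\tau=k^{-3}$ and $\ell=\lceil(L+1)\log_2k\rceil$. The assumption on $k$ gives $(\gamma/8)^H\ge1/k$, and in particular $\gamma^2\ge64/k$.

#### A.3.1 Construction

**Locks and states.** A *lock* is an integer $v\in\{1,\dots,v^\star\}$, where $v^\star=k^L-1$. We write it with $L$ digits in base $k$, most significant first. Each lock has an independent uniform *password* $w_v\in\{0,1\}^\ell$.

Name the $2k^L$ states of the star $o$, $e$, and $x_v,y_v$ for the locks $v$. The initial state is $o$. The state $e$ will carry messages backward in time, $x_v$ will form the hidden path to $w_v$, and $y_v$ will form its shortcut.

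We describe the game through functions $I_z(s)$, one for each state $z$. In the *real game*, $I_z=g_z$. In the *ideal game*, $I_z(s)=\gamma\mathbf 1\{s=z\}$.

**Steps.** Step $1$ is followed by blocks $t=L,L-1,\dots,1$, in that order. Block $t$ consists of a *head* step $h_t=2+(L-t)(L+2)$, then $L$ *link* steps, and then a *tail* step $\bar h_t=h_t+L+1$. Thus $\bar h_1=H$, and $\bar h_t<h_{t'}$ whenever $t'<t$.

**Players.** A *slot* of block $t$ is a pair $\sigma=(t,j)$ with $j\in[k-1]$. For every step and every slot, there are $\ell$ *bit players*, one *check player* and two *flag players*. All have actions in $\{0,1\}$, and a player's action is ignored outside its own step. The total number of players is $m=HL(k-1)(\ell+3)\le k^2$.

The actions at any one step determine the following quantities.

- The string $u_\sigma\in\{0,1\}^\ell$ is played by the bit players of $\sigma$. It has $|u_\sigma|$ ones.
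- The digit $c_t$ is the largest $j$ for which the check player of $(t,j)$ plays $1$, or $0$ if there is none.
- The lock addressed by $\sigma=(t,j)$ is $v_\sigma=(c_1,\dots,c_{t-1},j,0,\dots,0)$. The slot *passes its test* if $u_\sigma=w_{v_\sigma}$.
- The two flags of $\sigma$ have *targets* $x_{v_\sigma}$ and $y_{v_\sigma}$. Fix an order of all flags in which smaller $t$ comes first. The state $\xi$ is the target of the first flag that plays $1$, or $o$ if there is none.

The bit and check players of a slot $(t,j)$ at steps $h<h_t$ are called *relays*.

**Transitions.** From state $s$, the next state receives the following probability masses. The remaining mass goes to $o$.

- **(T1)** At every step, $e$ receives $1/4$, plus $\tau$ for each relay of that step that plays $1$.
- **(T2)** At step $1$, $y_1$ receives $\tau$. Each slot $\sigma$ that passes its test adds $\tau$ to $y_{v_\sigma}$, and also to $y_{v_\sigma+1}$ if $v_\sigma<v^\star$.
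- **(T3)** At the head of block $t$, $x_{v_\sigma}$ receives $\tau|u_\sigma|$ for each slot $\sigma$ of block $t$.
- **(T4)** At a link of block $t$, if $\xi=x_{v_\sigma}$ for a slot $\sigma$ of block $t$, then $\xi$ receives $I_\xi(s)\tau|u_\sigma|$.
- **(T5)** At every step, if $\xi=y_v$, then $y_v$ and $x_v$ each receive $I_\xi(s)/4$.

The terms containing $\tau$ sum to at most $2m\tau\le1/4$. The kernel therefore has the form $\mu+I_\xi(s)(\mu'-\mu)$, where $\mu$ and $\mu'$ are probability distributions that do not depend on $s$.

**Rewards.** Each player is paid at one step at most. Every formula below is evaluated at the state and actions of the step at which it is paid.

- A relay of step $h$ has mean reward $\frac12+I_e(s)(\chi-\frac12)$ at step $h+1$. Its *signal* $\chi$ is the action of the player with the same role at step $h+1$. The exception is the check player of $\sigma=(t,j)$ at step $h_t-1$, whose signal is $\frac23\mathbf 1\{\sigma\text{ passes its test}\}$.
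- Bit player $l$ of $\sigma=(t,j)$, at the head or a link of block $t$, has mean reward $\frac12+I_{x_{v_\sigma}}(s)(u_{\sigma,l}-\frac12)$ at the next step.
- Bit player $l$ of $\sigma=(t,j)$, at the tail of block $t$, has immediate mean reward $\frac12+I_{x_{v_\sigma}}(s)\,u_{\sigma,l}\,(w_{v_\sigma,l}-\frac12)$.
- A flag with target $z$ and action $a$ has immediate mean reward $\frac12+\frac a2(I_z(s)-\frac\gamma2)$.

All other rewards are zero. At a fixed joint action, each reward and each backup is an affine function of a single $I_z$, with slope in $[-1,1]$. The real game is therefore an $\mathcal F$-game.

#### A.3.2 Every Equilibrium Contains the Last Password

Let $\pi$ be a Markov $k^{-23}$-CCE of the ideal game. Probabilities in this subsection refer to a trajectory of $\pi$. For a player $i$ of step $h$, let $\Delta_i(s_h,\mathbf a_{h,-i})\in[-1,1]$ be its expected gain from playing $1$ rather than $0$, when $\pi$ is followed afterward.

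**Lemma 3.** *Suppose that $\Delta^*:\mathcal S\to[-1,1]$ satisfies $\Pr(\Delta_i\ne\Delta^*(s_h))\le\rho$. Put $a^*(s)=\mathbf 1\{\Delta^*(s)>0\}$. Then*
$$\Pr\big(|\Delta^*(s_h)|\ge k^{-4}\text{ and }a_i\ne a^*(s_h)\big)\le k^4(k^{-23}+2\rho).$$

*Proof.* Deviating to $a^*$ does not change the law of $(s_h,\mathbf a_{h,-i})$. Hence
$$k^{-23}\ge\mathbb E[(a^*-a_i)\Delta_i]\ge\mathbb E\big[|a^*-a_i|\,|\Delta^*|\big]-2\rho.\qquad∎$$

Say that a player is *pinned to* a bit if it plays the other bit with probability at most $k^{-19}$. By a union bound, all pinned players play their bits except with probability $\rho_1=k^{-17}$.

For a relay of step $h$, the gain is the constant
$$\Delta_i=\tau\gamma\big(\mathbb E_{\pi_{h+1}(\cdot\mid e)}[\chi]-\tfrac12\big).$$
By Lemma 3, the relay is pinned to $1$ if this mean signal is at least $\frac12+\frac1{30}$. It is pinned to $0$ if the mean signal is at most $\frac12-\frac1{30}$.

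Every step after the first visits $e$ with probability at least $1/4$. A pinned relay at such a step thus plays its bit at $e$ with probability at least $2/3$. Consequently, **if a relay is pinned, all earlier relays with the same role are pinned to the same bit.**

Call a lock $v$ *open* if $\Pr(s_2=y_v)\ge\tau/2$. Define $b_1,\dots,b_L$ recursively: $b_t$ is the largest $j\in[k-1]$ for which $(b_1,\dots,b_{t-1},j,0,\dots,0)$ is open, or $0$ if there is none.

**Lemma 4.** *Let $\sigma=(t,j)$ and $v=(b_1,\dots,b_{t-1},j,0,\dots,0)$. The check relays of $\sigma$ are pinned to $\mathbf 1\{v\text{ is open}\}$. If $v$ is open, the bit relays of $\sigma$ are pinned to $w_v$, and $v+1$ is open unless $v=v^\star$.*

*Proof.* We use induction on $t$. By the induction hypothesis, at each step $h\le\bar h_t$ we have $(c_1,\dots,c_{t-1})=(b_1,\dots,b_{t-1})$ except with probability $\rho_1$. In particular, $v_\sigma=v$ outside that event. Let $q$ be the probability under $\pi_{h_t}(\cdot\mid e)$ that $\sigma$ passes its test.

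*Step 1: if $q\ge0.7$, the bit relays are pinned to $w_v$, and $v$ and its successor (if any) are open.* Under $\pi_{h_t}(\cdot\mid e)$, we have $u_\sigma=w_v$ with probability at least $0.7-4\rho_1\ge2/3$. This pins the bit relays. At step $1$, the slot then addresses $v$ and passes its test with probability at least $1/2$. The claim follows from (T2).

*Step 2: if $v$ is open, then $\Pr(s_h=x_v)\ge k^{-4}/2$ for $3\le h\le\bar h_t$.* Fix a step $h\le\bar h_t$. Outside an event of probability $\rho_1$, each flag of a block $t'\le t$ has a fixed target. Its gain is $\gamma/4$ at that state and $-\gamma/4$ elsewhere.

By Lemma 3 and a union bound, the following holds except with probability $\rho_2=4k^{-11}$: the first $t-1$ digits are correct, and each of these flags plays $1$ exactly when the state is its target. These flags precede all others in the order. On this event, $s_h\in\{x_v,y_v\}$ therefore implies $\xi=s_h$.

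By (T5), both $\Pr(s_{h+1}=y_v)$ and $\Pr(s_{h+1}=x_v)$ are at least $\frac\gamma4(\Pr(s_h=y_v)-\rho_2)$. Start from $\Pr(s_2=y_v)\ge\tau/2$ and use $k^{-4}/2\ge2\rho_2$. Induction on $h$ shows that both probabilities are at least $\frac\tau2(\gamma/8)^{h-1}\ge k^{-4}/2$.

*Step 3: if $v$ is open, then $q\ge0.9$.* We show by backward induction that, for $h_t<h\le\bar h_t$,
$$\Pr(v_\sigma=v\text{ and }u_\sigma=w_v\text{ at step }h\mid s_h=x_v)\ge0.9.\tag{2}$$

At the tail, apply Lemma 3 to bit player $l$ with $\Delta^*(s)=\gamma\mathbf 1\{s=x_v\}(w_{v,l}-\frac12)$ and $\rho=\rho_2$.

At a link step $h$, define
$$D_l=\mathbb E_{\pi_{h+1}(\cdot\mid x_v)}\big[\mathbf 1\{v_\sigma=v\}(u_{\sigma,l}-\tfrac12)\big].$$
By (2) at step $h+1$, we have $|D_l|\ge0.4$, and $D_l$ has the sign of $w_{v,l}-\frac12$. By (T4) and the event in Step 2, Lemma 3 applies with $\Delta^*(s)=\tau\gamma^2\mathbf 1\{s=x_v\}D_l$ and $\rho=\rho_2$.

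In both cases $|\Delta^*(x_v)|\ge k^{-4}$. A union bound shows that the probability of being at $x_v$ with a wrong lock or string is at most $10k^{-5}$. By Step 2, the conditional probability is at most $20/k\le0.1$. This proves (2).

At the head, define $D_l$ in the same way. By (T3), Lemma 3 applies with the constant $\Delta^*=\tau\gamma D_l$ and $\rho=\rho_1$. The slot therefore passes its test except with probability $\rho_2$, so $q\ge1-4\rho_2\ge0.9$.

*Conclusion.* If $v$ is open, Steps 3 and 1 apply, and the last check relay has mean signal $2q/3\ge0.6$. If $v$ is not open, Step 1 forces $q<0.7$, so the mean signal is below $\frac12-\frac1{30}$. In both cases the check relays are pinned as claimed. ∎

**Lemma 5.** *At step $1$, the bit players of slot $(L,k-1)$ are pinned to $w_{v^\star}$.*

*Proof.* Let $b$ be the integer with digits $b_1,\dots,b_L$, and suppose that $b<v^\star$. Then $b+1$ is open. If $b=0$, this follows from (T2). Otherwise, apply Lemma 4 to the slot $(t,b_t)$, where $b_t$ is the last nonzero digit of $b$.

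Now let $t$ be the last position with $b_t<k-1$. Then $b+1=(b_1,\dots,b_{t-1},b_t+1,0,\dots,0)$, which contradicts the maximality of $b_t$. Hence $b=v^\star$. This lock is open, and Lemma 4 applies. ∎

#### A.3.3 The Last Password Cannot Be Found Quickly

**Lemma 6.** *After $k^{L-1}$ episodes of the ideal game, any learner guesses $w_{v^\star}$ with probability at most $2^{-\ell}+3L/k$.*

*Proof.* Passwords affect an episode in only two ways. There are at most $2Lk$ tests, at step $1$ and at the head steps. There are also the rewards at $x_v$ at the tail of the block of $v$, which is the position of its last nonzero digit. Within an episode, every test of $v$ precedes that tail.

Define a *censored* interaction as follows. In episode $n$, every test of a lock $v\ge n$ is declared to fail, and the tail rewards of bit players at $x_v$ have mean $1/2$ for $v>n$. The true and censored interactions can be coupled to agree until one of the two events below occurs. We bound their probabilities in the censored interaction.

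- **A censored test would have passed.** When a lock $v\ge n$ is tested in episode $n$, nothing so far has depended on $w_v$. Each such test would thus pass with probability $2^{-\ell}\le k^{-L-1}$.
- **Episode $n$ is at some $x_v$ with $v>n$ at a tail step.** By (T2) and (T5), the episode visits no $y_v$ with $v>n$. It must therefore use (T4) at all $L$ links of that block. This has probability at most $(\tau\ell)^L\le k^{-L}$ per block.

The total probability is at most $k^{L-1}(2Lk\cdot k^{-L-1}+Lk^{-L})=3L/k$. Since $k^{L-1}<v^\star$, the censored interaction is independent of $w_{v^\star}$. ∎

*Proof of Proposition 2.* Let $\zeta=k^{-L-24}$. The real and ideal games differ by at most $\zeta$ in each mean reward, and by at most $\zeta$ in total variation in each transition. Their values under any policy differ by at most $2H^2\zeta$. A Markov $k^{-24}$-CCE of the real game is thus a $k^{-23}$-CCE of the ideal game. By Lemma 5, rounding its first-step marginals gives $w_{v^\star}$.

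Over $k^{L-1}$ episodes, the laws of the two interactions differ in total variation by at most $k^{L-1}H(m+1)\zeta\le1/k$. By Lemma 6, a learner's success probability in the real game, averaged over the passwords, is at most $2^{-\ell}+(3L+1)/k<2/3$. ∎

### A.4 Proofs of Theorem 1(b) and Corollary 2

*Proof of Theorem 1(b).* Set $L=28p+1$, $H=(L+1)^2$, and
$$k=\big\lceil\max\{k_0(L),\,D,\,(64/\alpha)^H\}\big\rceil,\qquad K=2k^L,\qquad\zeta=k^{-L-24}.$$
Since $k\ge D$ and $k\ge H$, the hypothesis gives $\mathrm{SC}(\mathcal F;k^2,H,k^{-24})\le k^{28p}=k^{L-1}$. By Proposition 2, there is no $(K,\alpha/8,\zeta)$-star.

Let $X$ be any $(\alpha/2)$-separated set of finite size $N\ge2$. Since $\zeta\le\alpha/4$, Lemma 1 gives a tree with at least $N/2$ leaves, depth at most $n=\lceil8K\ln N\rceil$ and margin $\zeta/(4n)$. Proposition 1 applies with $M=O(n^8/\zeta^3)$, and gives
$$N/10\le(DM^2)^p\le k^{O_p(1)}(1+\ln N)^{16p}.$$
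As $(1+\ln N)^{16p}=O_p(\sqrt N)$, we obtain $N\le k^{O_p(1)}\le(2D/\alpha)^{C_p}$.

Take a maximal $(\alpha/2)$-separated set. Assign each state to a member from which it differs by at most $\alpha/2$ under every $f$. Every $f$ then varies by at most $\alpha$ on each resulting cell. ∎

*Proof of Corollary 2.* Apply Lemma 1 with $K=d+2$ and $\zeta=\alpha/(4K)$. For a star, the matrix $(g_z(z'))_{z,z'}$ would be strictly diagonally dominant, and hence of rank $d+2$. This is impossible, because $\overline{\mathcal F}$ spans a space of dimension at most $d+1$. So there is a tree, and Proposition 1 applies. ∎

## B Proofs for Section 5

### B.1 Proofs of Theorems 1(a) and 2(a)

Set $\eta=\epsilon/(50H)$. For a linear game, let $B=HW$. For an abstraction with $d=N_\alpha(\mathcal F)$ cells, let $B=H$. For a failure probability $\delta$ chosen below, set
$$\lambda=80\ln(2d/\delta),\qquad\beta=H\sqrt{d\ln(1+K)+2\ln(2d/\delta)}+B\sqrt\lambda.$$

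**Every state has an anchor.** Condition (1) is immediate for cells and for the net, which has at most $(3B/\eta)^d$ points. In the perceptron tree, suppose that (1) fails at $z$. The child $z'$ obtained from a violated entry, with the appropriate sign, satisfies
$$\|\phi(s)-z'\|^2<\|\phi(s)-z\|^2-\eta^2/B^2.$$
The squared distance is at most $1$ at the root, so some anchor satisfies (1). With $T$ as in Lemma 8, this tree has at most $(3Tm^2A)^{\lceil B^2/\eta^2\rceil}$ nodes.

**Concentration.** Fix $k$ and $h$. Write $Q_i=R_{h,i}+P_h\overline V_{h+1,i}$ and
$$\Sigma_h^k=\lambda I+\sum_{l<k}\mathbb E_{\pi^l}[\phi(s_h)\phi(s_h)^\top].$$
Each fit uses fresh episodes. We claim that, with probability at least $1-(m+1)\delta$, it satisfies
$$\widehat\Sigma_{\mathbf a}\succeq\tfrac12\Sigma_h^k,\qquad|\langle\phi(s),\widehat\theta_{i,\mathbf a}\rangle-Q_i(s,\mathbf a)|\le\eta+\beta\|\phi(s)\|_{\widehat\Sigma_{\mathbf a}^{-1}}\quad\text{for all }s,i.\tag{3}$$

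The first inequality is Lemma 7(a). In a linear game, $Q_i(\cdot,\mathbf a)$ has a parameter of norm at most $B$. The second inequality then follows from Lemma 7(b), because the projection does not increase the error.

For an abstraction, $Q_i(\cdot,\mathbf a)$ varies by at most $H\alpha=\eta$ on each cell. By Hoeffding's inequality, the error in a cell with $n$ samples is at most
$$\eta+\frac{H\sqrt{n\ln(2d/\delta)}+\lambda H}{\lambda+n}\le\eta+\frac\beta{\sqrt{\lambda+n}}.$$

Take $1/\delta$ to be a sufficiently large polynomial in $K,H,m,A,T$ and the bound on $|Z|$. Then, with probability at least $0.9$, every fit satisfies (3) and every call to Lemma 8 succeeds. We work on this event.

**Optimism.** Let $z$ be the anchor of $s$, and let $\psi$ be any modification of player $i$'s action. By (1), (3) and the equilibrium property of $\mu_z$,
$$\mathbb E_{\mu_z}Q_i(s,\psi(a_i),\mathbf a_{-i})\ \le\ \mathbb E_{\mu_z}\langle z,\widehat\theta_{i,\mathbf a}\rangle+2\eta+b(s)\ \le\ \mathbb E_{\mu_z}Q_i(s,\mathbf a)+3\eta+2b(s).$$

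By backward induction, the first inequality shows that $\overline V_{h,i}$ dominates the value of every modification of $\pi^k$ by player $i$. It also shows that the middle expression is nonnegative, so the projection can only lower it. Unrolling the second inequality along $\pi^k$ therefore bounds the largest gain from a modification by
$$5H\eta+2\sqrt2\,\beta\sum_{h=1}^H\mathbb E_{\pi^k}\|\phi(s_h)\|_{(\Sigma_h^k)^{-1}}.$$

**Summing the bonuses.** Put $x_k=\mathbb E_{\pi^k}\|\phi(s_h)\|^2_{(\Sigma_h^k)^{-1}}\le1$. Since $\det\Sigma_h^{k+1}\ge(1+x_k)\det\Sigma_h^k$, we have $\sum_kx_k\le2d\ln(1+K)$. By Cauchy–Schwarz, the largest gain averaged over $k$ is at most
$$5H\eta+4H\beta\sqrt{d\ln(1+K)/K}.$$
For every choice of anchors, $\log|Z|$ is polynomial in the parameters. A polynomial $K$ therefore makes this average at most $\epsilon/5$. The largest gain is nonnegative, so Markov's inequality shows that the output is an $\epsilon$-CE with probability at least $0.9\cdot0.8>2/3$.

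**Counting episodes.** The number of episodes is at most
$$K^2H\min\big\{A^m,\ |Z|\,TmA\lceil\log_2(1/\delta)\rceil\big\}.$$
Using cells gives Theorem 1(a). Using the smaller of the net and the perceptron tree gives Theorem 2(a). ∎

### B.2 Proofs of Theorem 2(b) and Corollary 3

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of $\{\pm1\}^n$. A greedy choice thus gives a set $X\subseteq\{\pm1\}^n$ of size at least $e^{n/8}$ whose pairwise distances exceed $n/4$.

Let $s$ be uniform on $X$, and put $g=160\epsilon\le1/2$. Player $j\in[n]$ chooses $a_j\in\{\pm1\}$ and has mean reward $\frac12+ga_js_j$. Let $\mathrm{dec}$ return a point of $X$ nearest to $(a_1,\dots,a_n)$, and add player $0$ as in Appendix A.2. Any remaining players are idle, and transitions do not depend on the state.

Take $\phi(s)=(1,s/\sqrt n)/\sqrt2$. Each reward and each backup has a parameter of squared norm at most $\max\{2,\frac12+2g^2n\}\le W^2$. The game is therefore $(d,W)$-linear.

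In an $\epsilon$-CCE, $\Pr(a_j\ne s_j)\le\epsilon/(2g)=1/320$ for every $j$. Decoding fails only if more than $n/8$ players are wrong. By Markov's inequality, this has probability at most $1/40$. Lemma 2 proves Theorem 2(b).

For Corollary 3, take $n=m-1$ and $\epsilon=1/320$. Use $\phi_j(s,a_j)=(1,a_js_j)/\sqrt2$ for $j\in[n]$, and let $\phi_0(s,a_0)$ be the indicator vector of $a_0$. Player $j$'s reward is linear in $\phi_j$. Against any state-independent policy, player $0$'s expected reward depends only on $a_0$, so it is linear in $\phi_0$. ∎

## C Technical Tools

**Lemma 7.** *Let $\phi_1,\dots,\phi_n$ be independent random vectors in the unit ball of $\mathbb R^d$, with $n\le K$. Let $\lambda\ge80\ln(2d/\delta)$ and $\widehat\Sigma=\lambda I+\sum_l\phi_l\phi_l^\top$.*

*(a) (Zanette and Wainwright, 2022, Proposition 1.) With probability at least $1-\delta$, we have $\widehat\Sigma\succeq\frac12\mathbb E\widehat\Sigma$.*

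*(b) (Abbasi-Yadkori et al., 2011, Theorem 2.) Suppose that the responses are conditionally independent, lie in $[0,H]$, and have means $\langle\phi_l,\theta\rangle$ with $\|\theta\|\le B$. With probability at least $1-\delta$, the ridge estimate satisfies*
$$\|\widehat\theta-\theta\|_{\widehat\Sigma}\le H\sqrt{d\ln(1+K)+2\ln(1/\delta)}+B\sqrt\lambda.$$

The last lemma is standard; see Goldberg and Roth (2016) for query bounds of this kind.

**Lemma 8.** *Consider a normal-form game with payoffs in $[-B,B]$. For some $T=O(B^2A\log(mA)/\eta^2)$, one can find an $\eta$-CE supported on at most $T$ joint actions, with probability at least $1-\delta$, by querying at most $TmA\lceil\log_2(1/\delta)\rceil$ joint actions.*

*Proof.* Each player runs the algorithm of Blum and Mansour (2007), which has swap regret $O(B\sqrt{TA\log A})$ under full information. In each of $T$ rounds, sample a joint action from the product of the players' distributions. Query all its unilateral deviations to supply the feedback.

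Apply Azuma's inequality and a union bound over the at most $mA^A$ modifications. The empirical distribution is then an $\eta$-CE with probability at least $1/2$. The entries already queried suffice to check this. On failure, repeat, for at most $\lceil\log_2(1/\delta)\rceil$ attempts in total. ∎
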